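# Valid Inequalities and a Constant-Factor Approximation for Lot-Sizing with Changeover Costs on Identical Machines with a Common Holding Cost

Claude

*Autonomous unpublished manuscript*

*Subject categories.* Programming, integer: cutting planes with a performance guarantee. Inventory/production: changeovers on parallel machines.

## Abstract

We consider discrete lot-sizing of many products on any number of identical machines. Changeover and setup costs depend on the product but not on the period. The holding cost may depend on the period but not on the product. We give a class of multi-product inequalities that bring the relaxation by mixtures of single product plans within an absolute constant factor of the optimal cost. We also give a randomized algorithm, polynomial in the numbers of machines, products and periods, whose expected cost is within an absolute constant factor of optimal. It always meets demand on time and uses no extra capacity. Unless P = NP, the problem has no polynomial-time approximation scheme.

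---

A plant with several identical machines must decide, in each period, how many of them to set up for each product. Long runs save changeovers, but they build stock and occupy machines that other products need. A machine may also be left set up and idle. This avoids both the changeover and the stock, but wastes capacity.

Sastry (1991) derived partition and skip inequalities for one product on one machine. A subset of them closed the integrality gap in all his experiments, including those with two products on two identical machines and a common holding cost. This raises the question of whether cutting planes can *guarantee* a good schedule when many products share many machines.

We show that they can, when changeover and setup costs are stationary and the holding cost is common to all products. The factor is independent of the numbers of machines, products and periods, of the costs, and of the utilization, which may be 100%.

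The proof has three steps. We first replace the machine constraints by bounds on the machine time used in each interval. We then construct, for each product, a base plan on which the fractional solution rarely improves. Finally we cut these improvements into simple pieces and buy enough of them to relieve all overloaded intervals at once.

Section 1 reviews earlier work, and Sections 2 and 3 give the model and the inequalities. Sections 4 and 5 round a fractional solution. Section 6 solves the separation problem and Section 7 proves hardness.

## 1. Literature

Lasdon and Terjung (1971) introduced a parallel machine model and solved its relaxation by mixtures of single product plans. Bitran and Matsuo (1986) gave error bounds for relaxations of this type, and Salomon et al. (1991) studied the complexity of discrete lot-sizing. Polyhedral results include those of Magnanti and Vachani (1990) and van Hoesel and Kolen (1994) for one machine, and of Vanderbeck and Wolsey (1992) and Gicquel, Wolsey and Minoux (2012) for several. We know of no earlier constant-factor guarantee for two or more machines, even with identical costs for all products.

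Guarantees are known for neighboring problems. Levi, Lodi and Sviridenko (2008) and Li (2017) obtained constant factors when one ordering cost is shared by all products. Read backward in time, the one machine problem is closely related to reordering buffer management. For that problem Avigdor-Elgrabli and Rabani (2013) obtained a constant factor with equal changeover costs, and Im and Moseley (2015) a triply logarithmic factor with unequal ones. With several lightly loaded machines, the problem resembles weighted paging with delays, which has an offline constant-factor algorithm (Gupta, Kumar and Panigrahi 2022). Our model combines both difficulties, and also lets a product run on many machines at once.

We use several known ideas. Our inequalities are knapsack covers, applied inside the ellipsoid method as by Carr et al. (2000). Lemma 3 uses the scheduling rule of Sahni (1979). Lemma 9 adapts quasi-uniform sampling (Varadarajan 2010, Chan et al. 2012, Bansal and Pruhs 2016) so that it counts distinct products. Bansal and Pruhs (2014) and Bansal and Batra (2021) combined such sampling with knapsack covers for scheduling without changeovers. The main new work is in Section 4.

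## 2. Problem Formulation

There are $m$ machines, $P$ products and $T$ periods. A machine makes at most one unit per period, and the demands $d_{pi}$ are nonnegative integers. For product $p$ and period $i$, let $y_{pi}$ be the number of machines set up, $z_{pi}$ the number of changeovers, $w_{pi}$ the production and $I_{pi}$ the ending stock. The costs $K_p,s_p,h_i$ are nonnegative integers.

$$\text{(PCSP)}\qquad \min\ \sum_{p}\sum_{i}\,(K_pz_{pi}+s_py_{pi}+h_iI_{pi})$$

subject to

$$I_{p,i-1}+w_{pi}=d_{pi}+I_{pi},\qquad w_{pi}\le y_{pi},\qquad z_{pi}\ge y_{pi}-y_{p,i-1},\qquad \sum_p y_{pi}\le m.$$

All variables are nonnegative integers, and $y_{p0}=I_{p0}=I_{pT}=0$. Keeping each machine on its product whenever possible turns these counts into machine schedules of no greater cost. We assume that the instance is feasible and that every product has some demand. *Polynomial* means polynomial in $m$, $P$, $T$ and the encoding length of the costs.

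Time $t$ is the end of period $t$. The interval $(t,u]$ consists of periods $t+1,\dots,u$, and $y(t,u]$ is the sum of a sequence $y$ over it. For a function $F$ of time, $F'_i=F_i-F_{i-1}$.

Fix a product. For an integer sequence $y$ with $y_0=0$, define

$$z_i(y)=(y_i-y_{i-1})^+,\qquad Z(y)=\sum_i z_i(y),$$

$$I_t(y)=\max_{u\ge t}\{d(t,u]-y(t,u]\},\qquad U_{tu}(y)=I_t(y)+y(t,u].$$

Then $I_T=0$, and

$$I_{i-1}=(I_i+d_i-y_i)^+,\qquad y(t,u]\ge d(t,u]+I_u-I_t. \tag{1}$$

We call $y$ a *plan* if $I_0(y)=0$. Plans may have negative entries in intermediate steps. A plan is *admissible* if $0\le y_i\le m$ for all $i$.

For a nonnegative plan, producing as late as possible attains the stock $I_t(y)$ at every $t$, and no smaller stock is possible. Thus PCSP asks for admissible plans $y_p$ with $\sum_p y_{pi}\le m$ for all $i$.

## 3. Valid Inequalities

Suppose an interval is overloaded by one unit, and an expensive change of plan would free $L$ units. A fractional solution needs to buy only $1/L$ of that change. To prevent this we truncate each contribution at the remaining requirement, as Sastry's skip condition does within a single product.

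**Proposition 1.** *Let $t<u$, and let $a_1,\dots,a_P$ be integers with $\rho=\sum_p a_p-m(u-t)>0$. Every feasible schedule satisfies*

$$\sum_p\min\{\rho,\,(a_p-U_{tu}(y_p))^+\}+\sum_p I_t(y_p)\ \ge\ \rho. \tag{CI}$$

**Proof.** The machine constraints give $\sum_p(a_p-y_p(t,u])\ge\rho$. This proves (CI) if no term is truncated. A truncated term equals $\rho$ by itself. □

Let (R) be the linear program that chooses a probability distribution on the admissible plans of each product, satisfies every inequality (CI) in expectation, and minimizes expected cost.

**Theorem 1.** *There is an absolute constant $\kappa$ such that the following hold for PCSP, that is, for identical machines, stationary costs $K_p,s_p$ and common holding costs $h_i$.*

*(a) The optimal cost is at most $\kappa$ times the value of (R).*

*(b) A randomized polynomial algorithm always returns a feasible schedule, with expected cost at most $\kappa$ times the optimal cost.*

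We complete the proof in Section 6. All constants hidden by $O(\cdot)$ are absolute.

### 3.1 Operations on Plans

**Lemma 1.** *Let $G_t=\min_{u\ge t}F_u$, and put $F'_0=G'_0=0$. Then $(G'_i-G'_{i-1})^+\le(F'_i-F'_{i-1})^+$. Applied to $F_t=y(0,t]$, this operation turns any plan $y$ into a nonnegative plan $G'$ without increasing any $z_i$, $I_t$ or $U_{tu}$.*

**Proof.** The function $G$ is nondecreasing. If $G'_i>0$, then $G_{i-1}=F_{i-1}$, so $G'_i\le F'_i$ and $G'_{i-1}\ge F'_{i-1}$. This proves the first claim.

For the second, write $G_u=F_v$ with $v\ge u$. Then
$$d(t,u]-(G_u-G_t)\le d(t,v]-y(t,v]-(F_t-G_t).$$
Hence $I_t(G')\le I_t(y)-(F_t-G_t)$. Also $G_u-G_t\le y(t,u]+(F_t-G_t)$. □

The *merge* $y$ of plans $y^1,y^2,\dots$ is defined by $e^n_0=0$ and

$$y_i=\min_n\,(y^n_i+e^n_{i-1}),\qquad e^n_i=\min\{I_i(y^n),\ e^n_{i-1}+y^n_i-y_i\}.$$

Note that $0\le e^n_t\le I_t(y^n)$ and $y_i\ge\min_n y^n_i$.

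**Lemma 2.** *The merge is a plan, and*

*(a) $z_i(y)\le\max_n z_i(y^n)$;*

*(b) $y(t,u]\le y^n(t,u]+e^n_t\le U_{tu}(y^n)$ for every $n$;*

*(c) $I_t(y)\le H_t:=\max_n\,(I_t(y^n)-e^n_t)$.*

**Proof.** If $n$ attains the minimum in period $i$, then $e^n_i=0$ and $y_i\ge y^n_i$. Hence $y_{i+1}-y_i\le y^n_{i+1}-y^n_i$, which gives (a). Summing $e^n_i\le e^n_{i-1}+y^n_i-y_i$ gives (b).

By (1), for every $n$,
$$H_{i-1}+y_i-d_i\ge I_i(y^n)-(e^n_{i-1}+y^n_i-y_i).$$
For the minimizing $n$ the right side is nonnegative. Therefore $H_{i-1}+y_i-d_i\ge H_i\ge0$. Summing gives (c), and $H_0=0$. □

### 3.2 Removing Overloads

**Lemma 3.** *Given nonnegative plans $y_p$, let*
$$B_t=\max_{u\ge t}\Big\{\sum_p y_p(t,u]-m(u-t)\Big\}.$$
*If $B_0=0$, we can construct a feasible schedule in which product $p$ has the same machine time and at most $5Z(y_p)$ changeovers, and the total stock at time $t$ is at most $B_t+\sum_pI_t(y_p)$.*

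**Proof.** Write $y_p$ as a sum of $Z(y_p)$ indicators of intervals, called runs. Put $Y=\sum_p y_p$, so that $B_{i-1}=(B_i+Y_i-m)^+$.

Let $\alpha<\beta$ be consecutive zeros of $B$. Let $m-Y_{\alpha+1}-B_{\alpha+1}\ge0$ machines become ready at time $\alpha+1$, and the others at time $\alpha$. For $\alpha<t\le\beta$, their capacity in $(\alpha,t]$ is exactly $Y(\alpha,t]+B_t$.

Give each run that contains $(\alpha,\beta]$ its own machine, ready at $\alpha$. Let $(a_j,b_j]$ be the parts of the other runs in $(\alpha,\beta]$, and let $L_n$ be the ready times of the other machines. We maintain the inequality
$$S(t)=\sum_n(t-L_n)^+-\sum_j\big[(t-a_j)^+-(t-b_j)^+\big]\ge0,$$
where $j$ ranges over the parts not yet placed. We also maintain that no ready time exceeds a remaining $b_j$.

Take a remaining part $(a,b]$ with least $b$. Since $S(a+1)\ge0$, there is a largest ready time $L\le a$. Let $L^*$ be the least ready time above $a$, or $b$ if there is none. Put $(L^*,b]$ on the machine ready at $L^*$. Move $(a,L^*]$ to $(L,M]$ on the machine ready at $L$, where $M=L+L^*-a$.

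This changes $S$ only between $L$ and $L^*$. There the new function $S(t)-(t-M)^+$ is concave with integer slopes. It is nonnegative at $L$ and at least $M-L^*$ at $L^*$. If it were negative at $M$, its later slopes would be at most $-1$, a contradiction. Concavity on $[L,M]$ and on $[M,L^*]$ now gives $S\ge0$.

All machine time moves earlier or stays in place, and at most $B_t$ units cross time $t$. Each such unit adds at most one to the stock needed at $t$. A run is altered only in the at most two intervals $(\alpha,\beta]$ that contain its ends, so it has at most five pieces. □

## 4. The Single Product Problem

Throughout, $C=2000$ and $\delta=1/(140C)$. We fix a product and drop the subscript $p$.

The *profile* of a plan is the vector of all its $z_i$ and $I_t$, together with $y(0,T]$. Fix a convex combination $(\bar z,\bar I,\bar Y)$ of profiles of admissible plans, and let $\bar Z=\bar z(0,T]\ge1$. In this section $y$ is a random admissible plan, with *any* distribution that has this mean profile. The symbols $z_i$ and $I_t$ refer to $y$.

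The *allowance* of a nonnegative sequence $\xi$ is the sequence
$$k_i=2\big(\lceil\xi(0,i]\rceil-\lceil\xi(0,i-1]\rceil\big).$$
Its total is at most $2\xi(0,T]+2$. For every interval $S$,

$$\xi(S)<1\ \text{ if }k(S)=0,\qquad \xi(S)\le k(S)\ \text{ otherwise.} \tag{2}$$

### 4.1 The Base Plan

Let $k$ be the allowance of $\bar z/\delta$, and let $c_t=\lfloor\bar I_t/\delta\rfloor$. For weights $\lambda_i\ge0$ that are monotone on an interval and zero elsewhere,

$$\Pr[I_t>c_t]\le\delta,\qquad \Pr\Big[\sum\lambda_iz_i>\sum\lambda_ik_i\Big]\le2\delta. \tag{3}$$

The first bound is Markov's inequality. For the second, write $\lambda$ as a nonnegative combination of indicators of nested intervals. By (2), with probability at least $1-\delta$ the sequence $z$ vanishes on all those with $k(S)=0$. Apply Markov's inequality to the combination of the others.

The *base plan* $y^0$ is the lexicographically least plan with $z(y^0)\le k$ and $I(y^0)\le c$. To see that it exists, consider the sequence $k(0,i]\ge Ey_i$. Its stock is an integer at most $\bar I_t$, so it qualifies. The stock bound also bounds every entry from below. By Lemma 1, $y^0\ge0$. The base plan depends only on the mean profile, and $Z(y^0)=O(\bar Z)$.

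Define $J_0=0$ and
$$J_i=\min\{c_i,\ J_{i-1}+y^0_i-d_i\},\qquad \omega_i=J_{i-1}+y^0_i-d_i-J_i.$$
For any sequence in place of $y^0$, this recursion stays nonnegative exactly when the sequence has stock at most $c$. We have $I_t(y^0)\le J_t\le c_t$ and $J_T=0$. Put
$$X(a,b]=y^0(a,b]-y(a,b],$$
$$\sigma(a,b)=J_a+y^0(a,b]-d(a,b]=J_b+\omega(a,b].$$

We use the following terms.

- A *zero* is a time $t$ with $J_t=0$. A *cell* is the interval between consecutive zeros.
- An *overflow* is a period with $\omega_i>0$.
- The *rounds* are obtained by cutting $(0,T]$ at the start of each cell that contains an overflow. Only the first round can lack an overflow.
- A *ramp* is an interval on which $y^0_i=y^0_{i-1}+k_i$ in every period after the first.

If $(a,b]$ has no overflow, then (1) gives

$$X(a,b]\le(I_a-J_a)+(J_b-I_b). \tag{4}$$

For a period $j$, let $y^j$ agree with $y^0$ before $j$ and equal $y^0_j-1+k(j,i]$ in periods $i\ge j$. Let $J^j$ be its version of $J$. By the choice of $y^0$, the function $J^j$ is negative somewhere. Also $J^j_j\ge J_j-1$, and $J^j_j=c_j$ if $j$ is an overflow.

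**Lemma 4.** *Each cell is a ramp, or splits into two ramps of which the first contains all its overflows.*

**Proof.** Suppose periods $j$ and $j+1$ lie in a cell ending at $b$, and $y^0_{j+1}<y^0_j+k_{j+1}$. Then $y^j\ge y^0$ after $j$, so $J^j\ge J-1$ throughout.

Suppose some $i$ with $j\le i\le b$ is an overflow, or some $i$ with $j+2\le i\le b$ has $y^0_i<y^0_{i-1}+k_i$. Then $J^j\ge J$ from time $i$ onward. Since $J\ge1$ at times $j,\dots,b-1$, the function $J^j$ is never negative, a contradiction. □

**Lemma 5.** *Let $(a,b]$ lie in one round.*

*(a) If $b$ is an overflow, then $X(a,b]\le0$ and $I_b\le c_b$ with probability at least $1-6\delta$.*

*(b) With probability at least $1-16\delta$, we have $X(a,b]\le I_a$, and also $X(a,b]\le I_a-I_b$ if $b$ is a zero.*

**Proof.** We first show that for each period $j$, except with probability $3\delta$,
$$y_j\ge y^0_j\quad\text{or}\quad I_j>J^j_j.$$
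This is clear if $J^j_j<0$. Otherwise there are $v>t\ge j$ with $J^j_t+y^j(t,v]<d(t,v]$, where $t=j$ or $J^j_t=c_t$. If $y_j<y^0_j$, then $y_i-y^j_i\le z(j,i]-k(j,i]$ for $i\ge j$. By (3), except with probability $3\delta$, the sum of these bounds over $(t,v]$ is at most zero and $I_t\le c_t$. If also $I_j\le J^j_j$, we obtain $I_t+y(t,v]<d(t,v]$, which is impossible.

On a ramp $(t,j]$, we have $y^0_i-y_i\le y^0_j-y_j+z(i,j]-k(i,j]$. Summing over $i$ and using (3) again shows that, except with probability $5\delta$,

$$X(t,j]\le0\quad\text{or}\quad I_j>J^j_j. \tag{5}$$

In part (a), the interval is a ramp by Lemma 4, and $J^b_b=c_b$. So (a) follows from (5) and (3).

For (b), let $j$ be the last overflow in $(a,b]$, or $j=a$ if there is none. By (a) and (4), except with probability $6\delta$, we have $X(a,j]\le0$ and

$$X(a,v]\le I_a+J_v-I_v\qquad(j\le v\le b). \tag{6}$$

This settles the case where $b$ is a zero. In general it gives $X(a,v]\le I_a$ when $v$ is the later of $j$ and the last zero up to $b$. The interval $(v,b]$ splits into at most two ramps. On each, (5) carries the bound $X(a,\cdot]\le I_a$ from the left end to the right end. Indeed, the second alternative in (5) implies $I\ge J$ at the right end, and then (6) applies. □

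### 4.2 Gaps and Trapezoids

A plan improves on the base plan in two ways: it omits machine time, or it postpones machine time. We now separate the two.

Let $\tilde y$ be the merge of $y^0$ and $y$, and define
$$F_t=y^0(0,t]-\tilde y(0,t],\qquad G_t=\min_{u\ge t}F_u,\qquad g=G',\qquad f=F-G.$$

The *gaps* of $y$ are the maximal intervals on which $g\ge n$, for $n=1,2,\dots$, counted with multiplicity. Their indicators sum to $g$.

A *trapezoid* is a function $t\mapsto\min\{t-\alpha,\ \beta-t,\ H\}^+$ with integer parameters and $2\le 2H\le\beta-\alpha$. Its two *corners*, which may coincide, are $\alpha+H$ and $\beta-H$.

**Lemma 6.** *For every admissible plan $y$:*

*(a) $0\le f_t\le I_t(y^0)$;*

*(b) $X(t,u]\le I_t+g(t,u]+f_u$;*

*(c) $g(a,b]\le I_a+\sigma(a,b)$;*

*(d) $g_i>0$ only if $y_i<y^0_i$;*

*(e) $y$ has $O(Z(y^0)+Z(y))$ gaps, and $f$ is a sum of $O(Z(y^0)+Z(y))$ trapezoids.*

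**Proof.** Lemma 2(b) for $y^0$ gives $f_t\le e^0_t\le I_t(y^0)$. For $y$ it gives $X(t,u]-I_t\le F_u-F_t\le g(t,u]+f_u$. This proves (a) and (b).

By Lemma 2(c),
$$g(a,b]\le F_b-F_a+e^0_a\le y^0(a,b]-d(a,b]+H_a+e^0_a.$$
Since $H_a+e^0_a\le J_a+I_a$, we obtain (c). If $g_i>0$, then $F'_i>0$, so $\min\{y_i,y^0_i\}\le\tilde y_i<y^0_i$. This is (d).

By Lemmas 1 and 2, the sequences $\tilde y$, $g$ and $f'$ have total variation $O(Z(y^0)+Z(y))$. This bounds the number of gaps. It also lets us write the positive and negative parts of $f'$ as sums of that many indicators of intervals.

We have $f_0=f_T=0$. If $f\ne0$, take a negative interval that starts in the first period with $f'<0$. Take a positive interval that ends in the last earlier period with $f'>0$. Let $H$ be the smaller of their lengths. Subtract the trapezoid that rises over the last $H$ periods of the positive interval and falls over the first $H$ periods of the negative one. No increment reverses its sign, so $f$ stays nonnegative. At least one interval disappears, and induction gives (e). □

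Call a round $(a,b]$ with last overflow $j$ *good* for $y$ if $X(a,j]\le0$ and $I_j\le c_j$. A round without an overflow is also good. All other rounds are *bad*. By Lemma 5(a), each round is bad with probability at most $6\delta$.

**Lemma 7.** *Fix $t<u$. There is an event $A$ of probability at most $40\delta$ with the following properties. Call a gap useful if $A$ occurs or the gap meets a bad round. Let $g^*$ be the sum of the indicators of the useful gaps. Then*

$$X(t,u]\le I_t+g^*(t,u]+1_Af_u, \tag{7}$$

$$E\,g^*(a,b]\le\bar I_a+70\delta\,\sigma(a,b)\qquad\text{for all }a\le b. \tag{8}$$

**Proof.** Cut $(t,u]$ into pieces at the boundaries of rounds. Let $A$ be the event that Lemma 5(b) fails for the first or last piece, or that the round preceding that of the last piece is bad. On $A$, inequality (7) is Lemma 6(b).

Suppose $A$ does not occur. If there is only one piece, (7) is immediate. Otherwise we add the following bounds.

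- The first piece $(t,b]$ has $X\le I_t-I_b$.
- An intermediate good round $(a,b]$ has $X\le-I_b$, by (4).
- A maximal block $(a,b]$ of intermediate bad rounds has $X\le I_a+g^*(a,b]$, by Lemma 6(a) and (b).
- The last piece $(a,u]$ has $X\le I_a$.

Each term $I_a$ is cancelled by the preceding piece. This proves (7).

For (8), consider a good round that starts at $\alpha$ and has last overflow $j$. Since $X(\alpha,j]\le0$, Lemma 6(d) shows that no gap contains the round. Moreover,
$$y(\alpha,j]\ge y^0(\alpha,j]>d(\alpha,j]+c_j\ge d(\alpha,j]+I_j.$$
By the recursion in (1), $I_v=0$ at some time $v$ with $\alpha\le v<j$. For a first round without an overflow, take $v=0$.

Hence, outside $A$, all useful gaps lie in rounds within distance one of a bad round. Extend each maximal block of such rounds back to the time $v$ of the preceding round, or to time 0 if there is no preceding round. The extended blocks are disjoint. Each starts at a time with $I=0$ and ends at a time with $J=0$. They lie in rounds within distance two of a bad round, which we call *exposed*.

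Apply Lemma 6(c) to the intersections of these blocks with $(a,b]$. We obtain
$$g^*(a,b]\le I_a+\sum_{a<i\le b}\omega_i\,1[i\text{ exposed}]+J_b\,1[b\text{ exposed}].$$
A period is exposed with probability at most $30\delta$. On $A$ we use $g^*(a,b]\le I_a+\sigma(a,b)$. Taking expectations gives (8). □

### 4.3 Frequent and Rare Savings

Fix one distribution $\pi$ with the given mean profile. Gaps and trapezoids are called *objects*. The *mass* $x_o$ of an object is its expected multiplicity under $\pi$ in Lemma 6(e). We discard objects of mass zero. The total mass is $O(\bar Z)$.

Another distribution is *compatible* with $\pi$ if it has the same mean profile, the same masses of gaps, and the same law of $f_t$ for each $t$.

For a gap $o$, let
$$\psi_o(a)=\max_{b\ge a}\,\big(|o\cap(a,b]|-\sigma(a,b)\big)^+.$$
Consider the gaps of one plan with $\psi_o(a)>0$, and let $b$ be the largest of their maximizers. Since $\sigma\ge0$, their values $\psi_o(a)$ sum to at most $g(a,b]-\sigma(a,b)\le I_a$. Hence

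$$\sum_o x_o\psi_o(a)\le\bar I_a. \tag{9}$$

Let $\xi_i$ be the total mass of right ends of gaps and corners of trapezoids at time $i$. Let $k^*$ be the allowance of $C\xi$.

We divide the gaps into classes. Gaps of length below 16 form the *short* class, and the *center* of such a gap is its last period. For $\nu\ge4$, class $\nu$ consists of the gaps with length in $[2^\nu,2^{\nu+1})$. The *core* of such a gap is its last $2^\nu$ periods. Its *center* is the first $2^{\nu-4}$ periods of the second half of the core.

In each class, order the gaps by right end and lay consecutive segments of lengths $x_o$ on a line. Place *sample points* at spacing $1/C$ with a uniformly random offset. A gap is *sampled* if its segment receives a point, and it receives $Cx_o$ points in expectation. Let $q_i$ count the points whose gap has its center ending at time $i$.

Let $\Psi_a$ be the sum of $\psi_o(a)$ over the sampled gaps and the gaps selected in Section 5. Put
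$$\hat I_a=J_a+2C\bar I_a+\Psi_a.$$
By (9), $\hat I_0=0$. We say that a plan *saves* $\gamma$ on $(t,u]$ if its stock is at most $\hat I$ at all times and its value of $U_{tu}$ is at most $y^0(t,u]+\hat I_t-\gamma$. The definition of $\sigma$ and (1) give two ways to save.

- **Omission.** Suppose an integer sequence $\phi\ge0$ satisfies $\phi(a,b]\le\sigma(a,b)+2C\bar I_a+\Psi_a$ for all $a\le b$. Then $y^0-\phi$ saves $\phi(t,u]$.
- **Postponement.** Suppose an integer function $\Phi$ satisfies $0\le\Phi\le I(y^0)$. Then $y^0-\Phi'$ has stock at most $I(y^0)-\Phi$, and it saves $\Phi_u$.

Fix $(t,u]$. The *value* $v_o$ of a gap is $|o\cap(t,u]|$, and the value of a trapezoid is $o(u)$. Let $R_\theta=\{o:v_o\ge\theta\}$.

The next lemma says that a large multiple of the expected saving can be realized by one plan, apart from a contribution due to rare objects.

**Lemma 8.** *Let $y$ have a distribution compatible with $\pi$. Let $\rho$ be a positive integer with $Cx(R_\rho)<1$, and put*
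$$r=\sum_{\theta=1}^{\rho}\min\{1,Cx(R_\theta)\}.$$
*For every outcome of the sampling, we can construct a plan $y^+$ with $z_{i+1}(y^+)\le z_{i+1}(y^0)+k^*_i+q_i$ for all $i$ (where $k^*_0=q_0=0$), whose saving $\gamma\ge0$ on $(t,u]$ satisfies*
$$C\,E\min\{\rho,(X(t,u]-I_t)^+\}\le14r+600\gamma.$$

**Proof.** Apply Lemma 7 to the distribution of $y$. For a gap $o$, let $x^*_o$ be its expected multiplicity among the useful gaps. For trapezoids, define $x^*_o$ from $\pi$, after multiplying the probability of each plan with $f_u=n$ by $\Pr[A\mid f_u=n]$. Compatibility and (7) give $x^*\le x$ and
$$C\,E\min\{\rho,(X(t,u]-I_t)^+\}\le C\sum_o x^*_o\min\{\rho,v_o\}.$$

We bound the contributions to the right side. In this proof, mass refers to $x^*$. Any set of mass at most $1/C$ contributes at most $r$. We construct several plans, and $\gamma$ denotes the largest of their savings.

*1) Trapezoids.* Their weighted sum is at most $40\delta I(y^0)$ at all times. Take the longest interval of times ending at $u$, and the longest starting at $u+1$, on which $k^*=0$. Either may be empty. By (2), the trapezoids with a corner in their union have mass below $1/C$. Set these aside.

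Divide the other trapezoids of positive value into three groups by their slope on $[u,u+1]$. Consider a group of mass $\mu\ge1/C$, and let $Q$ be its weighted sum multiplied by $\lfloor C\mu\rfloor/\mu\in[C/2,C]$. Then $Q\le I(y^0)$, $Q_u\ge1$, and $Q$ has integer slope on $[u,u+1]$.

Let $\Pi$ have value $\lfloor Q_u\rfloor$ at $u$, the same slope as $Q$ on $[u,u+1]$, and a decrease in slope of $k^*_i$ at each time $i$. Over any interval of times $[u+1,i]$ or $[i,u]$, the slope of $Q$ decreases by at most as much as that of $\Pi$, by (2). Hence $\Pi\le Q$.

Postponing by $\Pi^+$ saves at least $Q_u/2$ and adds at most $k^*_i$ changeovers in period $i+1$. So the group contributes at most $4\gamma$. All trapezoids together contribute at most $4r+12\gamma$.

*2) Gaps containing period $t+1$ or period $u$.* Let $n_i=Eg^*_i$ and
$$\phi_i=\min_{j\ge i}\big\{\lfloor Cn_j\rfloor+k^*_i+\dots+k^*_{j-1}\big\}.$$
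By (2), $Cn_i-2<\phi_i\le Cn_i$. Also $\phi_i\ge0$ and $\phi_i-\phi_{i+1}\le k^*_i$. By (8) we may omit $\phi$, so $\phi(t,u]\le\gamma$.

A gap that contains period $u$ and has value at least $\theta$ contains period $u-\theta+1$. Thus $C$ times the mass of these gaps is at most $2\min\{1,Cx(R_\theta)\}+\phi_{u-\theta+1}$. Summing over $\theta\le\min\{\rho,u-t\}$ gives at most $2r+\gamma$. Period $t+1$ is symmetric, so the total is at most $4r+2\gamma$.

*3) The remaining gaps.* These lie inside $(t,u]$. Those of length at least $\rho$ contribute at most $r$, by hypothesis.

In each class, cut the mass of the others, in order of right end, into consecutive *bundles* of mass $1/C$, leaving a remainder below $1/C$. On the sampling line the bundles span disjoint intervals of length at least $1/C$. From the span of the first, third, fifth, ... bundle choose a sample point, and call its gap a *candidate*.

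The right end of a candidate lies between right ends of gaps in its bundle. So its center, and its core if it has one, lie in $(t,u]$. Between any two candidates of one class lies a whole unused bundle.

*3a) The short class.* Omit the centers of all candidates, with multiplicity. Suppose $N$ of them lie in $(a,b]$. If $N=1$, then $N\le\sigma(a,b)+\Psi_a$. If $N\ge2$, the unused bundles give $N-1\le Cn(a,b]$, so (8) gives $N\le\sigma(a,b)+2C\bar I_a$. The omission is therefore valid.

If the class has mass $\mu\ge1/C$, there are at least $C\mu/4$ candidates. So the class contributes at most $r+64\gamma$.

*3b) The other classes.* Let class $\nu$ have mass $\mu_\nu$ and $M_\nu$ candidates. These classes contribute at most

$$\sum_\nu2^{\nu+1}\big(2M_\nu+\min\{1,C\mu_\nu\}\big)\le4\sum_\nu M_\nu2^\nu+4r. \tag{10}$$

Scan the candidates by decreasing class, keeping each whose core is disjoint from those already kept. Let $V$ be the total length of the kept cores. We claim that we may omit their centers.

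If only one center meets $(a,b]$, the required bound follows from the definition of $\Psi_a$. Suppose at least two do. Then at least a quarter of each of their cores lies in $(a,b]$, so each has $2^\nu\le4(\sigma(a,b)+\Psi_a)$. A gap in an unused bundle between two of them of class $\nu$ also has at least $2^\nu/4$ periods in $(a,b]$. So if $N_\nu$ centers of class $\nu$ meet $(a,b]$, then
$$\sum_\nu N_\nu2^\nu\le8(\sigma(a,b)+\Psi_a)+4Cn(a,b].$$
Dividing by 16 and using (8) proves the claim. Hence $V\le16\gamma$.

Assign each candidate to a kept core of at least its class that meets its own core. For each kept core and each class, set aside the first candidate assigned. The cores set aside have total length at most $2V$.

Charge every other candidate to the unused bundle just before its own. The cores in that bundle lie in the threefold enlargement of the kept core about its midpoint. Let $W$ be the union of these enlargements, intersected with $(t,u]$. Then $|W|\le3V$, and
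$$\sum_\nu M_\nu2^\nu\le2V+Cn(W)\le8V+\phi(t,u]\le129\gamma.$$
So (10) is at most $4r+516\gamma$.

The plans in step 3 add at most $q_i$ changeovers in period $i+1$. The contributions sum to at most $14r+594\gamma$. □

## 5. Rounding

### 5.1 Selecting Rare Objects

We now pool the objects of all products. Each object belongs to one product and has a fixed *priority*. We consider two kinds of range system.

- In the first, each object has an interval. A range consists of the objects whose interval contains a given point and whose priority is at least a given number.
- In the second, each object has a position. A range consists of the objects with position in a given interval and priority at least a given number.

For weights $x$, let $M_x(R)=\sum_p\min\{1,x(R^p)\}$, where $R^p$ is the part of $R$ belonging to product $p$.

**Lemma 9.** *In either kind of system we can select objects in polynomial time, each with probability $O(x_o)$, so that every range $R$ with $M_x(R)\ge1$ always contains selected objects of at least $M_x(R)/4$ distinct products.*

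**Proof.** Start with $N=N_0$, twice the number of objects. Make $\lfloor N_0\min\{1,x_o\}\rfloor$ copies of each object. For the current set $D$ of copies, put
$$\|R\|=\sum_p\min\{N,|R^p\cap D|\}.$$
Initially $\|R\|/N\ge M_x(R)-1/2$.

A *witness* of $R$ in $D$ is a subset of $R\cap D$ with exactly $\min\{N,|R^p\cap D|\}$ members of each product. We claim that some list $\mathcal W(D)$ contains a witness of every range and has at most $3|D|(n+1)^2$ members of each size $n\ge1$.

In the first kind of system, the point has at most $2|D|+1$ essentially different locations. At each, scan the copies by decreasing priority, skipping a product once it has $N$ members. The prefixes of this scan supply the witnesses.

In the second kind, fix a copy of least priority in $R\cap D$. Scan from it to the right and, separately, to the left, among copies of at least that priority and with the same skipping rule. The range cuts a prefix of length at most $n$ from each scan, and their union contains a witness. This proves the claim.

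Since $3\sum_n(n+1)^2n^{-4}<16$, some $o\in D$ has $\sum_{W\ni o}|W|^{-5}\le16$. Put it last and repeat. This orders $D$ as $o_1,o_2,\dots$, with prefixes $D_j$, so that
$$\sum_{W\in\mathcal W(D_j),\ o_j\in W}|W|^{-5}\le16.$$

One phase is as follows. Let $\eta=N^{-1/4}$, and toss a fair coin for each copy. Suppose a witness $W$ has $n_p$ members of product $p$, of which $\ell_p$ show heads. Call it *poor* if
$$\sum_p\min\{\ell_p,\ n_p/2+\eta N\}<(1/2-\eta)|W|-\eta N.$$
Keep $o_j$ if it shows heads or lies in a poor member of $\mathcal W(D_j)$. Replace $N$ by $N^+=\lceil(1/2+\eta)N\rceil$.

A poor witness has $|W|>N^{3/4}$, so $\eta\ge|W|^{-1/3}$. Since $(v-a)^+\le v^2/(4a)$ for $a>0$, the left side above has mean at least
$$|W|/2-|W|/(16\eta N)\ge(1-\eta)|W|/2.$$
Each coin changes it by at most one. The bounded differences inequality (McDiarmid 1989) bounds the probability of falling $\lambda$ below the mean by $\exp(-2\lambda^2/|W|)$. For $N$ above an absolute constant, $W$ is therefore poor with probability at most
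$$\exp(-\eta^2|W|/2)\le\eta|W|^{-5}/16.$$
So each copy is kept with probability at most $1/2+\eta\le N^+/N$.

Fix $R$. Call $o_j\in R$ *new* if its product has fewer than $N$ members in $R\cap D_{j-1}$. There are $\|R\|$ new copies, and each lies in the listed witness of $R$ in $D_j$.

Take the last new copy whose witness $W$ is not poor, or take $W=\emptyset$ if there is none. All subsequent new copies are kept. If $r_p$ of them belong to product $p$, then $n_p+r_p\le N$. Hence
$$\min\{N^+,\ell_p+r_p\}\ge\min\{\ell_p,\ n_p/2+\eta N\}+r_p/2.$$
Summing shows that the next value of $\|R\|$ is at least $(1/2-\eta)\|R\|-\eta N$. Thus the ratio $\zeta=\|R\|/N$ becomes at least $(1-6\eta)\zeta-2\eta$.

Repeat while $N$ exceeds a constant $N_1$, chosen so that the values of $\eta$ sum to at most $1/24$. Select the objects that have a surviving copy. Each is selected with probability at most $N_1x_o$. If $M_x(R)\ge1$, the final ratio is at least
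$$\tfrac34\big(M_x(R)-\tfrac12\big)-\tfrac1{12}\ge M_x(R)/4.$$
This ratio is at most the number of products represented. □

For fixed $t,u,\theta$, the set $R_\theta$ is a union of at most five ranges, from five fixed systems. For trapezoids these are

- $u\in[\alpha,\alpha+H]$ and $-\alpha\ge\theta-u$;
- $u\in[\alpha+H,\beta-H]$ and $H\ge\theta$;
- $u\in[\beta-H,\beta]$ and $\beta\ge u+\theta$.

Gaps $(\alpha,\beta]$ occur only if $\theta\le u-t$, and then the ranges are

- $u\in(\alpha,\beta]$ and $-\alpha\ge\theta-u$;
- $\beta\in[t+\theta,u]$ and $\beta-\alpha\ge\theta$.

Apply Lemma 9 to each system with weights $5Cx$. If $M_{Cx}(R_\theta)\ge1$, one of the five ranges has $M_{5Cx}\ge\max\{1,M_{Cx}(R_\theta)/5\}$. In that case

$$R_\theta\text{ contains selected objects of at least }M_{Cx}(R_\theta)/20\text{ products.} \tag{11}$$

### 5.2 The Rounding Theorem

Fix a mean profile, and hence a base plan, for every product. A *certificate* consists of distributions $\pi_p$ with these mean profiles and, for every $t<u$, distributions $\pi_p^{tu}$ compatible with $\pi_p$. We require that the $\pi_p^{tu}$ satisfy (CI) in expectation with $a_p=y^0_p(t,u]$, whenever the corresponding $\rho$ is positive.

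**Theorem 2.** *From a certificate we can construct, in time polynomial in its size and that of the instance, a random feasible schedule with*
$$E\,Z(y_p)=O(\bar Z_p),\qquad E\,y_p(0,T]\le\bar Y_p,\qquad E\sum_pI_t(y_p)=O\Big(\sum_p\bar I_{pt}\Big)$$
*for all $p$ and $t$.*

**Proof.** Sample gaps as in Section 4.3 and select objects as in Section 5.1. By (9), $E\hat I_{pt}=O(\bar I_{pt})$. For each product, list the following plans:

- the base plan, and one plan drawn from $\pi_p$;
- for each selected gap or trapezoid, the base plan with that one omission or postponement;
- for each $(t,u]$, the plan of Lemma 8 for $\pi_p^{tu}$ and $\rho=\sum_p y_p^0(t,u]-m(u-t)$, whenever that lemma applies.

The plan of a selected object saves the value of that object on every interval. Make the listed plans nonnegative by Lemma 1, and let $y_p$ be their merge.

By Lemma 2(a), $Z(y_p)$ is at most the sum of $Z(y_p^0)$, the changeovers of the drawn plan, the totals of $k^*$ and $q$, and twice the number of selected objects of product $p$. Its mean is $O(\bar Z_p)$. Lemma 2(b) for the drawn plan gives $Ey_p(0,T]\le\bar Y_p$. Lemma 2(c) gives $EI_t(y_p)=O(\bar I_{pt})$.

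We claim that always

$$\sum_p y_p(t,u]\le m(u-t)+\sum_p(\hat I_{pt}+2\bar I_{pt}). \tag{12}$$

If $\rho\le2\sum_p\bar I_{pt}$, this follows from Lemma 2(b) for the base plans. Otherwise it suffices to find one listed plan per product, with savings that total at least $\rho$.

If some product has $Cx(R^p_\rho)\ge1$, then (11) supplies a single object of value at least $\rho$. If none does, Lemma 8 applies to every product. Together with (CI) it gives
$$\sum_p(14r_p+600\gamma_p)\ge C\rho/2=1000\rho.$$
We are done if $\sum_p\gamma_p\ge\rho$. Otherwise $\sum_pr_p\ge21\rho$. Take the selected object of greatest value from each product. By (11), these values total at least
$$\sum_{\theta=1}^{\rho}\frac{M_{Cx}(R_\theta)-1}{20}=\frac{\sum_pr_p-\rho}{20}\ge\rho.$$
This proves (12).

Consequently $B_0=0$ always, and $EB_t=O(\sum_p\bar I_{pt})$. Lemma 3 completes the proof. □

A solution of (R) is a certificate, with $\pi_p^{tu}=\pi_p$. This proves Theorem 1(a).

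## 6. Separation Problem

The program (R) has exponentially many variables and constraints, and we do not solve it. A certificate is easier to find, because it may use a different distribution for each interval.

**Separation Lemma.** *Given a rational vector of proposed mean profiles, we can find in polynomial time either a certificate for it, or a violated linear inequality of polynomial size that is valid for the profiles of all feasible schedules.*

**Proof.** We use the equivalence of optimization and separation for polytopes whose vertices have polynomial encoding length (Grötschel, Lovász and Schrijver 1988, Chapter 6). It implies that polynomial solvability is preserved by projection, and by products and intersections of polynomially many such polytopes. It also lets us write a point as a convex combination of polynomially many vertices.

By (1), admissible plans are paths in a layered network with states $(y_i,I_i)$. We can therefore separate over the convex hull of the profiles of each product. If the given vector lies in these hulls, compute the base plans. This can be done period by period, taking the least value from which the fastest allowed increase is feasible.

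With the base plans fixed, the *record* of a plan consists of its profile, the multiplicity of each gap, and the indicators of the events $f_t=n$. We show how to optimize a linear function of the record plus any function of one quantity $U_{tu}$.

Enlarge the state by the two variables $e$ of the merge, the value of $f$, and a counter for $U_{tu}$. The transitions enforce (1), the recursion of the merge, and
$$f_{i-1}=(f_i-F'_i)^+,\qquad f_T=0.$$
All these numbers are polynomially bounded. Each arc determines its *height* $g_i=(F'_i-f_i)^+$. Every term of the objective is now an arc cost, except for the prices of gaps.

To include those, let $V_n(v,v^*)$ be the least cost of a path from node $v$ to node $v^*$ on arcs of height at least $n$, counting the prices of its gaps at levels above $n$. Such a path consists of arcs of height $n$ and nonadjacent subpaths of height at least $n+1$. Each subpath costs $V_{n+1}$ plus the price of its interval. So $V_n$ follows from $V_{n+1}$ by shortest path computations, and $V_0$ gives the optimum.

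Let $\mathcal Q_{tu}$ be the polytope of mean records, for all products, of distributions that satisfy the inequality required for $(t,u]$. By the above, we can separate over each $\mathcal Q_{tu}$. Hence we can separate over the projection of their intersection onto the profiles.

This projection contains the profile of every feasible schedule, whatever the base plans are. If it excludes the given vector, we obtain the required inequality. Otherwise we lift the vector to the intersection and decompose it for each $(t,u]$. This gives a certificate, with $\pi_p=\pi_p^{0T}$. □

**Proof of Theorem 1(b).** Cost is linear in the profiles. For an integer $V$, run the ellipsoid method with the constraint that cost is at most $V$. Use the Separation Lemma, and stop at the first certificate.

Suppose $V$ is at least the optimal cost. Until it stops, the procedure acts as a separation oracle for the polytope consisting of the profile of one optimal schedule. That profile has a certificate, so the procedure stops within a polynomial bound. Binary search therefore finds a certificate of cost at most the optimum. Apply Theorem 2. □

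## 7. A Limit on Approximation

**Proposition 2.** *Unless P = NP, PCSP has no polynomial-time approximation scheme when $m$ is part of the input. This holds even if $K_p=1$, $s_p=h_i=0$, and all demand falls in period $T$.*

**Proof.** We adapt the reduction to 4-Partition in Garey and Johnson (1979). Consider three-dimensional matching with three sets of $n$ elements and $m$ triples, where each element occurs at least once and a bounded number of times. For some $\epsilon>0$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings have size at most $(1-\epsilon)n$ (Petrank 1994).

Let $L=2000n$ and $T=40L^4+n(L+L^2+L^3)+281$, and use $m$ machines. The triple $(a,b,c)$ gives a product with demand
$$10L^4+(n-a)L+(n-b)L^2+(n-c)L^3.$$
Each occurrence of an element also gives a product. One occurrence of each element is *true*, and the others are *spare*. Their demands are $10L^4$ plus the following amounts.

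| Element | True | Spare |
|---|---|---|
| $a$ | $aL+251$ | $aL+1$ |
| $b$ | $bL^2+5$ | $bL^2+130$ |
| $c$ | $cL^3+25$ | $cL^3+150$ |

There are $4m$ products, with total demand $mT$. A set of products with total demand $T$ has four members. Its last digit in base $L$, taken modulo 125, shows that it has one member of each kind. The full digits then show that it consists of a triple and occurrences of its three elements, all true or all spare.

A perfect matching thus gives a schedule with $4m$ changeovers. In the other case, at most $(1-\epsilon)n+(m-n)=m-\epsilon n$ such sets are disjoint.

Join each product to the machines that make it. Every machine is fully used, so a component with one machine gives a set of total demand $T$. The graph therefore has at most $m-\epsilon n/2$ components and at least $4m+\epsilon n/2$ edges. Each edge requires a changeover, and $m=O(n)$. □

## 8. Conclusions

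For identical machines, stationary changeover and setup costs, and a common holding cost, one class of multi-product inequalities bounds the optimal cost within an absolute constant. A schedule of that quality can be found in randomized polynomial time, and the problem has no approximation scheme unless P = NP.

Our constant is very large, and we have not tested the inequalities computationally. The common holding cost is needed because Lemma 3 controls the total amount of stock that is built early, but not which products carry it. Our method does not cover arbitrary product dependent holding costs or machines of different speeds.
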